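\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\newcommand{\cR}{\mathcal R}
\newcommand{\dint}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[The arithmetic-geometric mean inequality in an arbitrary basis]{Exact tail comparison for the arithmetic-geometric mean inequality \\ in an arbitrary basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{arithmetic-geometric mean inequality; products of linear forms; tail comparison; large deviations}
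\subjclass[2020]{Primary: 52A23, 60E15. Secondary: 60F10, 46B06}

\begin{abstract}
When the coordinates in the arithmetic-geometric mean inequality are replaced by $n$ non-zero linear forms on $\R^n$, the best constant depends on the forms. We compare the resulting ratio of means, at a uniformly distributed point of the Euclidean sphere, with the classical ratio. In every dimension, its upper tail, normalized by the best constant, is at most the classical upper tail at all levels above the (logarithmic) mode of the classical ratio. If the forms are a basis, its lower tail, normalized by the best constant of the dual basis, is at most the classical lower tail at all levels below the mode. Only orthogonal forms give equality. Hence the reverse inequality of Gluskin and Milman extends to every basis, and the known limit theorems for the classical ratio describe the extremal case. The results also hold for complex and vector-valued forms. In high dimensions and at fixed levels below the mode, we prove the first comparison up to a polynomial factor in the complementary probability.
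\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

For a point $x$ of the Euclidean unit sphere $\SSS^{n-1}$, the arithmetic-geometric mean inequality applied to the squared coordinates gives
\[
\Big(\prod_{j=1}^n|x_j|\Big)^{1/n}\le \frac1{\sqrt n}.
\]
Gluskin and Milman \cite{GM} discovered that at most points only a constant factor is lost. If $X$ is uniformly distributed on $\SSS^{n-1}$ and $\theta>0$, then
\begin{equation}\label{eq:GM}
\Pro\Big[\Big(\prod_{j=1}^n|X_j|\Big)^{1/n}\ge\frac{\theta}{\sqrt n}\Big]\ge 1-\big(1.6\sqrt\theta\,\big)^n .
\end{equation}
Aldaz \cite{Aldaz} found the constant at which the ratio of the two means concentrates. Kabluchko, Prochno and Vysotsky \cite{KPV} proved a central limit theorem and a large deviations principle for this ratio on $\ell_p$-spheres, and Kaufmann and Th\"ale \cite{KT} obtained sharp large deviations. The inequalities of H\"older and Maclaurin have been studied in the same spirit \cite{FP,FJP}. All these results concern the coordinates of $X$, which can be represented by independent random variables.

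For arbitrary linear forms $\langle u_j,\cdot\rangle$ no such representation is available, and even the best constant in the inequality is a delicate object. The polarization conjecture of Ben\'itez, Sarantopoulos and Tonge \cite{BST} asserted that, among unit vectors $u_j$, this constant is smallest for an orthonormal basis. The complex case is due to Arias-de-Reyna \cite{Arias}, and the real case was settled only recently by Mart\'inez and Ortega-Moreno \cite{MOM}. The Gaussian product inequality of Ouimet and Greaves \cite{OG} gives the corresponding lower bounds for moments. Here we ask how the \emph{distribution} of the ratio compares with the classical one.

We allow vector-valued forms. Fix integers $n\ge2$ and $k\ge1$, and put $N=nk$. A \emph{system} is a real $N\times N$ matrix $U$ whose consecutive blocks of $k$ rows, $U_1,\dots,U_n$, are all non-zero. With $|\cdot|$ denoting the Euclidean norm, let
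\[
R_U(x):=\frac{\big(\prod_{j=1}^n|U_jx|\big)^{1/n}}{|x|/\sqrt n},\qquad M(U):=\max_{x\ne0}R_U(x).
\]
Thus $M(U)$ is the best constant in the arithmetic-geometric mean inequality for $U$, and $M(I)=1$. The case $k=1$ is that of real linear forms, and $k=2$ includes complex linear forms on $\mathbb C^n$. The \emph{dual} of an invertible system is $U^\vee:=(U^{-1})^T$; for $k=1$ its rows form the dual basis. We call $U$ \emph{orthogonal} if it arises from an orthogonal matrix by multiplying each block by a positive number.

For $X$ uniformly distributed on $\SSS^{N-1}$, we write
\[
\cR_U:=R_U(X)\qquad\text{and}\qquad \cR:=R_I(X).
\]
The random variable $\cR^k$ has the law of the ratio studied in \cite{KPV} for $p=2/k$. So $k=1$ corresponds to the Euclidean sphere and $k=2$ to the $\ell_1$-sphere. By Lemma \ref{lem:classical}, the density of $\log\cR$ is unimodal. We fix a mode and denote it by $\log\theta_n$. It satisfies
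\begin{equation}\label{eq:mode}
|\log\theta_n-\mu|\le\frac3{\sqrt n}\quad\text{and}\quad \lim_{n\to\infty}\sqrt n\,(\log\theta_n-\mu)=0,
\qquad \mu:=\frac{\psi(\frac k2)-\log\frac k2}{2},
\end{equation}
where $\psi$ is the digamma function. For $k=1$ we have $e^\mu\approx0.53$.

Our main result says that both tails of the classical ratio are extremal.

\begin{thm}\label{thm:tails}
Let $n\ge2$ and $k\ge1$.

\noindent{\rm(i)} For every system $U$ and every $\theta\in[\theta_n,1)$,
\[
\Pro\big[\cR_U\ge\theta M(U)\big]\le\Pro[\cR\ge\theta].
\]
{\rm(ii)} For every invertible system $U$ and every $\theta\in(0,\theta_n]$,
\[
\Pro\Big[\cR_U\le\frac{\theta}{M(U^\vee)}\Big]\le\Pro[\cR\le\theta].
\]
In either part, and for each admissible $\theta$, equality holds if and only if $U$ is orthogonal.
\end{thm}

\begin{rmk}
(a) Let $k=1$. By part (ii), every basis $u_1,\dots,u_n$ of $\R^n$ satisfies \eqref{eq:GM} in the form
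\[
\Pro\Big[\Big(\prod_{j=1}^n|\langle u_j,X\rangle|\Big)^{1/n}\ge\frac{\theta}{M(U^\vee)\sqrt n}\Big]\ge 1-\big(1.6\sqrt\theta\,\big)^n,\qquad 0<\theta\le\theta_n .
\]
Here $1/M(U^\vee)$ is the smallest non-zero critical value of $R_U$, while $M(U)$ is the largest. Indeed, a point with $|x|^2=n$ and $R_U(x)\neq0$ is critical exactly when $\langle u_j,x\rangle\langle u_j^\vee,x\rangle=1$ for all $j$, and this condition is symmetric in the two bases.

\noindent(b) The classical inequality gives $M(U)\le\|U\|$ and $M(U^\vee)\le\|U^{-1}\|$. In the stated ranges, therefore, a linear contraction cannot increase the upper tail of the geometric mean, and a linear expansion cannot increase its lower tail.

\noindent(c) The Euclidean structure matters. On the $\ell_1^n$-sphere, $n$ copies of the form $x_1+\dots+x_n$ attain their largest geometric mean on two whole facets. So the verbatim analogue of (i) for real forms on that sphere fails for $\theta$ close to $1$.
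\end{rmk}

After one integration, the restrictions on the level disappear.

\begin{thm}\label{thm:convex}
Let $n\ge2$, $k\ge1$, let $U$ be a system, and let $\varphi:\R\to\R$ be convex. If $\varphi$ is non-decreasing, then
\[
\E\,\varphi\big(\log(\cR_U/M(U))\big)\le\E\,\varphi(\log\cR).
\]
If $\varphi$ is non-increasing and $U$ is invertible, then
\[
\E\,\varphi\big(\log(\cR_U\,M(U^\vee))\big)\le\E\,\varphi(\log\cR).
\]
\end{thm}

\begin{rmk}
For real or complex linear forms of norm one, $\E\log\cR_U=\E\log\cR$. The choice $\varphi(x)=x$ thus gives $M(U)\ge1$, which is the polarization inequality of \cite{Arias,MOM}. For a general system, choose unit vectors $u_j$ with $|U_jx|\ge\|U_j\|\,|\langle u_j,x\rangle|$ for all $x$, and apply the real case in an $n$-dimensional subspace containing them. This gives
\begin{equation}\label{eq:pol}
M(U)^n\ge\prod_{j=1}^n\|U_j\|.
\end{equation}
\end{rmk}

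One may expect Theorem \ref{thm:tails} (i) to hold for all $\theta\in(0,1)$. We do not prove this. Our last theorem shows that, in high dimensions and at a fixed level $\theta<e^\mu$, it can fail at most by a polynomial factor in the complementary probability, and only for systems that are nearly extremal in \eqref{eq:pol}.

\begin{thm}\label{thm:below}
Let $k\ge1$ and $0<\underline\theta<\overline\theta<e^\mu$. There are constants $C$ and $n_0$, depending only on $k,\underline\theta,\overline\theta$, such that for all $n\ge n_0$ and all systems $U$,
\[
\Pro\big[\cR_U\le\theta M(U)\big]\ge n^{-C}\,\Pro[\cR\le\theta],\qquad \theta\in[\underline\theta,1].
\]
If moreover $M(U)^n\ge n^C\prod_{j=1}^n\|U_j\|$, then the factor $n^{-C}$ can be omitted for $\theta\in[\underline\theta,\overline\theta]$.
\end{thm}

These results turn the limit theorems of \cite{KPV} into solutions of extremal problems. Let $\mathcal J_p$ be the rate function of \cite[Theorem 1.4]{KPV} and $\Phi$ the standard normal distribution function. Theorems \ref{thm:tails} and \ref{thm:below}, together with \eqref{eq:mode} and Proposition \ref{prop:KPV} below, immediately give the following.

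\begin{cor}
Fix $k\ge1$ and put $p=2/k$. Let $U$ range over all systems, assumed invertible where $U^\vee$ occurs. For $\theta\in(e^\mu,1)$,
\[
\lim_{n\to\infty}\frac1n\log\sup_U\Pro\big[\cR_U\ge\theta M(U)\big]=-\mathcal J_p(\theta^k),
\]
and for $\theta\in(0,e^\mu)$,
\[
\lim_{n\to\infty}\frac1n\log\sup_U\Pro\Big[\cR_U\le\frac\theta{M(U^\vee)}\Big]
=\lim_{n\to\infty}\frac1n\log\inf_U\Pro\big[\cR_U\le\theta M(U)\big]=-\mathcal J_p(\theta^k).
\]
For $a>0$, both
\[
\sup_U\Pro\Big[\frac{\cR_U^k}{M(U)^k}\ge e^{k\mu}\Big(1+\frac a{\sqrt n}\Big)\Big]
\quad\text{and}\quad
\sup_U\Pro\Big[\cR_U^kM(U^\vee)^k\le e^{k\mu}\Big(1-\frac a{\sqrt n}\Big)\Big]
\]
converge to $1-\Phi\big(pa/\sqrt{\psi'(1/p)-p}\,\big)$.
\end{cor}

To prove Theorems \ref{thm:tails} and \ref{thm:convex}, we divide the Mellin transform of $\cR_U$ by that of $\cR$. An identity of Pillai and Meng \cite{PM} shows that the quotient has modulus at most one on the imaginary axis. Its growth is governed by $M(U)$ in the right half-plane and, through a functional equation, by $M(U^\vee)$ in the left half-plane. This allows us to write the difference of the integrated tails as a convolution of the classical density with a non-negative kernel, which is monotone on the appropriate side of the mode. Theorem \ref{thm:below} is proved by a change of measure and a Poincar\'e inequality.

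\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the operator norm and $x_+=\max\{x,0\}$. Throughout, $G$ is a standard Gaussian vector in $\R^N$, $\phi_N$ is its density, and $Z$ is a standard Gaussian random variable. For a system $U$ let
\[
F_U(s):=\E\,\cR_U^{ns},\qquad A_U(s):=\E\prod_{j=1}^n|U_jG|^s .
\]
These functions are analytic for $\re s>0$ and continuous for $\re s\ge0$. If $U$ is invertible, they are analytic for $\re s>-k$, because the density of $UG$ is then bounded by a multiple of a rotation invariant Gaussian density. Since $|G|$ and $G/|G|$ are independent,
\begin{equation}\label{eq:polar}
A_U(s)=F_U(s)\,\E\big(|G|/\sqrt n\big)^{ns}.
\end{equation}

\subsection{The classical ratio}

We have $\cR^2=n(D_1\cdots D_n)^{1/n}$, where the squared block norms $D_j$ of $X$ follow the Dirichlet distribution with all parameters equal to $k/2$. Under the cone measure on the $\ell_p^n$-sphere, the $p$th powers of the absolute coordinates follow the Dirichlet distribution with parameters $1/p$ \cite{SZ}. This is why $\cR^k$ is distributed as the ratio in \cite{KPV} for $p=2/k$. Theorems 1.1 and 1.4 of that paper, with Remark 1.5\,(c) there for $p<1$, read as follows.

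\begin{proposition}\label{prop:KPV}
Fix $k$ and put $p=2/k$. As $n\to\infty$, the variable $\sqrt n\,(e^{-k\mu}\cR^k-1)$ converges in distribution to a centered Gaussian with variance $(\psi'(1/p)-p)/p^2$. Moreover, $\frac1n\log\Pro[\cR\ge\theta]$ for $\theta\in[e^\mu,1)$, and $\frac1n\log\Pro[\cR\le\theta]$ for $\theta\in(0,e^\mu]$, converge to $-\mathcal J_p(\theta^k)$.
\end{proposition}

We also need some non-asymptotic information. The representation by beta variables in the next proof is classical; see \cite{Glaser}.

\begin{lemma}\label{lem:classical}
The function $F_I$ has no zeros for $\re s>-k$. For $\re s\ge-k/2$, the quantity $|F_I(s)|(1+|s|)^{(n-1)/2}$ lies between two positive constants depending on $n$ and $k$. The variable $\log\cR$ has a unimodal density, and every choice of modes satisfies \eqref{eq:mode}.
\end{lemma}

\begin{proof}
Put $z=(k+s)/2$. By \eqref{eq:polar} and Gauss's multiplication formula,
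\begin{equation}\label{eq:FI}
F_I(s)=n^{ns/2}\,\frac{\Gamma(z)^n\,\Gamma(N/2)}{\Gamma(k/2)^n\,\Gamma(nz)}
=\prod_{l=1}^{n-1}\frac{\Gamma(z)\,\Gamma(k/2+l/n)}{\Gamma(z+l/n)\,\Gamma(k/2)} .
\end{equation}
The first two claims follow, since $\Gamma(z)/\Gamma(z+b)\sim z^{-b}$ as $z\to\infty$ in the right half-plane.

By \eqref{eq:FI}, $-2n\log\cR$ is distributed as a sum of independent variables $-\log B_l$, where $B_l$ has the beta distribution with parameters $a=k/2$ and $b=l/n$. The integral formula for $\psi$ gives
\[
\log\E B_l^s=-\int_0^\infty(1-e^{-sx})\,\frac{g(x)}x\dint x,\qquad
g(x)=e^{-ax}\,\frac{1-e^{-bx}}{1-e^{-x}}=e^{-(2a+b-1)x/2}\,\frac{\sinh(bx/2)}{\sinh(x/2)}.
\]
As $a\ge1/2$ and $0<b<1$, the function $g$ is decreasing. Hence $-\log\cR$ is self-decomposable, and self-decomposable laws are unimodal by Yamazato's theorem \cite{Yamazato}.

Differentiating \eqref{eq:FI} at $s=0$, we find
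\[
\E\log\cR-\mu=\tfrac12\big(\log\tfrac N2-\psi(\tfrac N2)\big)\in\big[0,\tfrac1N\big],\qquad
\Var\log\cR\le\frac{\psi'(k/2)}{4n}\le\frac{\pi^2}{8n}.
\]
A mode of a unimodal law is within $\sqrt3$ standard deviations of the mean \cite{JR}. This gives the inequality in \eqref{eq:mode}. Finally, $\sqrt n(\log\cR-\mu)$ has a non-degenerate centered Gaussian limit by Proposition \ref{prop:KPV}. Its distribution function is convex to the left of $\sqrt n(\log\theta_n-\mu)$ and concave to the right. Every accumulation point of this bounded sequence is therefore a mode of the Gaussian limit, and so equals $0$.
\end{proof}

\subsection{Analytic tools}

Let $\mathcal S$ be the class of functions that are analytic for $\re s>0$, continuous for $\re s\ge0$, and bounded by $1$ in modulus. By the Phragm\'en--Lindel\"of principle, a function with the first two properties belongs to $\mathcal S$ as soon as it grows at most polynomially and has modulus at most $1$ on the imaginary axis.

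We shall also use the following Poincar\'e inequality; see \cite[Section 4]{Bobkov} for the one-dimensional case, from which the general case follows by tensorization.

\begin{proposition}\label{prop:poincare}
Let $\xi_1,\dots,\xi_d$ be independent random variables with log-concave densities, each with supremum at least $b>0$. There is an absolute constant $C$ such that every bounded locally Lipschitz function $T$ satisfies $\Var T(\xi)\le Cb^{-2}\,\E|\nabla T(\xi)|^2$.
\end{proposition}

\section{Arithmetic-geometric mean tail comparison for arbitrary systems}

In this section we prove Theorems \ref{thm:tails} and \ref{thm:convex}. The central object is the quotient
\[
Q_U(s):=\frac{F_U(s)}{F_I(s)}=\frac{A_U(s)}{A_I(s)}.
\]
We first bound it on the imaginary axis. Identity \eqref{eq:PM} below is a form of the theorem of Pillai and Meng \cite{PM}, and we use their idea of averaging over a common rotation.

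\begin{lemma}\label{lem:axis}
For every system $U$ and every $t\in\R$, we have $|Q_U(it)|\le1$.
\end{lemma}

\begin{proof}
By conjugation we may assume $t\ge0$. Let $v_1,\dots,v_n\in\R^N$ be non-zero, let $G'$ be an independent copy of $G$, and put $\xi_j=\langle v_j,G\rangle$, $\eta_j=\langle v_j,G'\rangle$. For every $\zeta\in\R$, the pair $(G+\zeta G',G'-\zeta G)/\sqrt{1+\zeta^2}$ is distributed as $(G,G')$. Hence $(\xi_j/\eta_j)_{j\le n}$ is distributed as $(T_j(\zeta))_{j\le n}$, where
\[
T_j(\zeta)=\frac{\xi_j+\zeta\eta_j}{\eta_j-\zeta\xi_j}.
\]
Almost surely, each $T_j$ is an automorphism of the upper half-plane with $T_j(i)=i$. The function $h(z)=e^{it\log z}$, with $0\le\arg z\le\pi$, is bounded and analytic in this half-plane. We integrate $\prod_jh(T_j(\zeta))$ against $\dint\zeta/(\pi(1+\zeta^2))$. Poisson's formula and Fubini's theorem give
\begin{equation}\label{eq:PM}
\E\prod_{j=1}^nh(\xi_j/\eta_j)=h(i)^n=e^{-n\pi t/2}.
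\end{equation}
For real $q\ne0$ we have $h(q)=e^{-\pi t/2}|q|^{it}\big(\cosh\frac{\pi t}2+\sgn(q)\sinh\frac{\pi t}2\big)$. Expanding the product in \eqref{eq:PM} and using the independence of $G$ and $G'$, we obtain
\[
\sum_{S\subseteq\{1,\dots,n\}}\Big(\cosh\frac{\pi t}2\Big)^{n-\#S}\Big(\sinh\frac{\pi t}2\Big)^{\#S}\,
\Big|\E\prod_{j=1}^n|\xi_j|^{it}\prod_{j\in S}\sgn\xi_j\Big|^2=1.
\]
All terms are non-negative, and $|\E|Z|^{it}|^2=|\Gamma(\frac{1+it}2)|^2/\pi=1/\cosh\frac{\pi t}2$. The term $S=\emptyset$ therefore yields
\begin{equation}\label{eq:scalar}
\Big|\E\prod_{j=1}^n|\langle v_j,G\rangle|^{it}\Big|\le\big|\E|Z|^{it}\big|^n .
\end{equation}

Now let $\omega_1,\dots,\omega_n$ be uniformly distributed on $\SSS^{k-1}$, independent of each other and of $G$. The vectors $v_j=U_j^T\omega_j$ are almost surely non-zero. Put $c(t)=\E|\langle\omega_1,e_1\rangle|^{it}$. Conditioning on $G$ gives
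\[
\E\prod_{j=1}^n|\langle v_j,G\rangle|^{it}=c(t)^nA_U(it).
\]
For $U=I$ this says that $c(t)^nA_I(it)=(\E|Z|^{it})^n\ne0$. Applying \eqref{eq:scalar} conditionally on the $\omega_j$, we conclude that $|A_U(it)|\le|A_I(it)|$.
\end{proof}

The dual system enters through a functional equation.

\begin{lemma}\label{lem:dual}
If $U$ is invertible, then $Q_U$ extends to an entire function, and
\begin{equation}\label{eq:dual}
Q_U(s)=|\det U|^{-1}\,Q_{U^\vee}(-k-s).
\end{equation}
\end{lemma}

\begin{proof}
The two sides are analytic for $\re s>-k$ and for $\re s<0$, respectively. It thus suffices to prove \eqref{eq:dual} for $s=-2a$ with $0<\re a<k/2$. For $\lambda\in(0,\infty)^n$, let $\Lambda$ be the block diagonal matrix with blocks $\lambda_1I_k,\dots,\lambda_nI_k$, and put $K=UU^T$. From
\begin{equation}\label{eq:gamma}
\int_0^\infty\lambda^{a-1}e^{-\lambda r^2/2}\dint\lambda=2^a\,\Gamma(a)\,r^{-2a},\qquad r>0,
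\end{equation}
we get
\[
\big(2^a\Gamma(a)\big)^nA_U(-2a)=\int_{(0,\infty)^n}\det(I+\Lambda K)^{-1/2}\prod_{j=1}^n\lambda_j^{a-1}\dint\lambda=:J_K(a).
\]
The integral converges absolutely because $K$ is positive definite. We have
\[
\det(I+\Lambda^{-1}K)=\det K\,\det(I+\Lambda K^{-1})\prod_{j=1}^n\lambda_j^{-k},
\]
so the substitution $\lambda_j\mapsto1/\lambda_j$ shows that $J_K(a)=|\det U|^{-1}J_{K^{-1}}(k/2-a)$. Since $K^{-1}=U^\vee(U^\vee)^T$, dividing by the same identity for $U=I$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:schur}
For every system $U$, the function $\Psi_+(s):=M(U)^{-ns}Q_U(s)$ belongs to $\mathcal S$. If $U$ is invertible, so does $\Psi_-(s):=M(U^\vee)^{-ns}Q_U(-s)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:axis} and the Phragm\'en--Lindel\"of principle, we only have to check polynomial growth for $\re s\ge0$. By Lemma \ref{lem:classical}, $1/F_I$ grows polynomially for $\re s\ge-k/2$. This settles $\Psi_+$, because $|F_U(s)|\le M(U)^{n\re s}$. It also settles $\Psi_-$ in the strip $0\le\re s\le k/2$, where $F_U(-s)$ is bounded. For $\re s\ge k/2$ we use $Q_U(-s)=|\det U|^{-1}Q_{U^\vee}(s-k)$ together with
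\[
|F_{U^\vee}(s-k)|\le M(U^\vee)^{n(\re s-k/2)}\,F_{U^\vee}(-k/2).\qedhere
\]
\end{proof}

An inequality between Laplace transforms does not in general imply one between distribution functions. The next lemma shows that it does so up to the mode, provided the quotient lies in $\mathcal S$. The kernel \eqref{eq:kappa} is familiar from the theory of passive linear systems \cite{KM}.

\begin{lemma}\label{lem:compare}
Let $Y$ and $Y_0$ be real random variables, $s_0>0$ and $\Psi\in\mathcal S$. Suppose that both Laplace transforms below are finite and that
\[
\E e^{-sY}=\Psi(s)\,\E e^{-sY_0},\qquad0<s<s_0.
\]
{\rm(i)} For all $y\in\R$, we have $\E(y-Y)_+\le\E(y-Y_0)_+$.

\noindent{\rm(ii)} Assume that $Y_0$ has a density which is non-decreasing on $(-\infty,y_*)$. Then
\[
\Pro[Y<y]\le\Pro[Y_0<y]\qquad\text{for all }y\le y_*.
\]
The inequality is strict if $\Psi\not\equiv1$ and $\Pro[Y_0<y]>0$.
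\end{lemma}

\begin{proof}
Put $\kappa(t)=0$ for $t\le0$ and
\begin{equation}\label{eq:kappa}
\kappa(t):=\frac1\pi\int_\R\frac{1-\cos wt}{w^2}\,\big(1-\re\Psi(iw)\big)\dint w,\qquad t>0 .
\end{equation}
This function is continuous, and $0\le\kappa(t)\le2t_+$. If $\kappa(t)=0$ for some $t>0$, then $\Psi=1$ on the imaginary axis, and hence $\Psi\equiv1$. For $0<s<s_0$ the number $\Psi(s)$ is real. Tonelli's theorem and Poisson's formula for the bounded harmonic function $1-\re\Psi$ give
\[
\int_\R e^{-st}\kappa(t)\dint t=\frac1\pi\int_\R\frac{1-\re\Psi(iw)}{s(s^2+w^2)}\dint w=\frac{1-\Psi(s)}{s^2}.
\]
Moreover, $\int_\R e^{-sy}\,\E(y-Y)_+\dint y=s^{-2}\,\E e^{-sY}$, and likewise for $Y_0$. Both sides of
\begin{equation}\label{eq:deficit}
\E(y-Y_0)_+-\E(y-Y)_+=\E\,\kappa(y-Y_0),\qquad y\in\R,
\end{equation}
are thus continuous functions with the same absolutely convergent two-sided Laplace transform on $(0,s_0)$. Hence \eqref{eq:deficit} holds, which proves (i).

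For (ii), write the density of $Y_0$ at almost every $x<y_*$ as $\nu((-\infty,x])$, with a non-negative measure $\nu$ on $(-\infty,y_*)$. Let $\kappa_1(t)=\int_{-\infty}^t\kappa$. For $y\le y_*$, the right-hand side of \eqref{eq:deficit} equals $\int\kappa_1(y-x)\,\nu(\mathrm dx)$. We take left derivatives in \eqref{eq:deficit}. As $\kappa_1$ is non-decreasing, Fatou's lemma gives
\[
\Pro[Y_0<y]-\Pro[Y<y]\ge\int_{(-\infty,y)}\kappa(y-x)\,\nu(\mathrm dx)\ge0 .
\]
If $\Pro[Y_0<y]>0$, then $\nu((-\infty,y))>0$. If also $\Psi\not\equiv1$, then $\kappa>0$ on $(0,\infty)$, so the integral is positive.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:tails} and \ref{thm:convex}]
By Proposition \ref{prop:schur}, Lemma \ref{lem:compare} applies with $s_0=k$ to
\[
Y=-n\log\big(\cR_U/M(U)\big),\qquad Y_0=-n\log\cR,\qquad\Psi=\Psi_+,
\]
and, if $U$ is invertible, to
\[
Y=n\log\big(\cR_U\,M(U^\vee)\big),\qquad Y_0=n\log\cR,\qquad\Psi=\Psi_-.
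\]
All these variables have finite second moments. Part (i) of the lemma gives $\E\chi(Y)\le\E\chi(Y_0)$ for $\chi(x)=(y-x)_+$. Every convex non-increasing function $\chi$ that is bounded below is a constant plus a non-negative mixture of these functions. A general convex non-increasing $\chi$ is the monotone limit of $\max\{\chi,-m\}$ as $m\to\infty$. This proves Theorem \ref{thm:convex}.

By Lemma \ref{lem:classical}, part (ii) of Lemma \ref{lem:compare} applies with $y_*=-n\log\theta_n$ in the first case and $y_*=n\log\theta_n$ in the second. The law of $\log\cR_U$ has no atoms, since $|F_U(it)|\le|F_I(it)|\to0$ as $|t|\to\infty$. This proves both inequalities of Theorem \ref{thm:tails}.

It remains to treat equality. Let $U$ be orthogonal, and let $d$ be the geometric mean of its block multipliers. Then $\cR_U$ is distributed as $d\cR$, and $M(U)=d=1/M(U^\vee)$. So equality holds.

Conversely, suppose that equality holds for one admissible $\theta$. The classical probability is positive, so $\Psi\equiv1$ by Lemma \ref{lem:compare}. Thus $Y$ and $Y_0$ have the same law, and $\Var\log\cR_U=\Var\log\cR$. With $v_j=U_j^T\omega_j$ as in the proof of Lemma \ref{lem:axis}, consider
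\[
S:=\sum_{j=1}^n\log|\langle v_j,G\rangle|
=n\log R_U(G)+n\log\frac{|G|}{\sqrt n}+\sum_{j=1}^n\log\Big|\Big\langle\omega_j,\frac{U_jG}{|U_jG|}\Big\rangle\Big| .
\]
The three terms on the right are independent, and the laws of the last two do not depend on $U$. Hence $\Var S$ has the same value as for $U=I$, namely $n\Var\log|Z|$. On the other hand, conditioning on the $\omega_j$ gives
\[
\Var S=n\Var\log|Z|+\sum_{j=1}^n\Var\log|v_j|+\sum_{j\ne l}\E\,\gamma\Big(\frac{\langle v_j,v_l\rangle}{|v_j||v_l|}\Big).
\]
Here $\gamma(\rho)$ is the covariance of $\log|Z|$ and $\log|Z'|$ for jointly Gaussian standard variables with correlation $\rho$. The Hermite expansion of the even function $\log|x|$ shows that $\gamma(\rho)=\sum_{m\ge1}c_m\rho^{2m}$ with $c_m\ge0$ not all zero. So $\gamma(\rho)>0$ for $\rho\neq0$. It follows that each $|U_j^T\omega_j|$ is almost surely constant, and that $\langle U_j^T\omega_j,U_l^T\omega_l\rangle=0$ almost surely for $j\ne l$. Thus $U_jU_j^T$ is a multiple of $I_k$ and $U_jU_l^T=0$, which means that $U$ is orthogonal.
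\end{proof}

\begin{rmk}
Since $Q_U=A_U/A_I$, Lemma \ref{lem:compare} applies equally to Gaussian products. Put $P_U=\prod_j|U_jG|$, and let $\log t_n$ be a mode of the log-concave density of $\log P_I$. Then $\Pro[P_U\ge tM(U)^n]\le\Pro[P_I\ge t]$ for $t\ge t_n$. If $U$ is invertible, then also $\Pro[P_U\le tM(U^\vee)^{-n}]\le\Pro[P_I\le t]$ for $0<t\le t_n$.
\end{rmk}

\section{Arithmetic-geometric mean lower deviations for arbitrary systems}

We now prove Theorem \ref{thm:below}. Writing negative powers as Gaussian mixtures is a known route to lower bounds on negative moments of Gaussian products; compare \cite{Wei}. A large negative moment could, however, be caused by values of $\cR_U$ far below $\theta$. We use the Poincar\'e inequality to find a tilted measure that charges the level $\theta$ itself.

\begin{proof}[Proof of Theorem \ref{thm:below}]
Rescaling the blocks, we may assume that $\|U_j\|=1$ for all $j$. Then $M(U)\ge1$ by \eqref{eq:pol}. In what follows $n$ is large, and all constants and all limits as $n\to\infty$ are uniform in $U$ and $\theta$. We claim that for each $\theta\in[\underline\theta,1]$ there is $\beta\in[0,k)$ with
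\begin{equation}\label{eq:key}
\Pro[\cR_U\le\theta]\ge n^{-C_1}\,\theta^{\beta n}F_I(-\beta).
\end{equation}

\smallskip\noindent\emph{Step 1: a family of measures.}
Since $\psi(x)-\log x\to-\infty$ as $x\downarrow0$, we can fix $\eps\in(0,1/2)$ with
\begin{equation}\label{eq:eps}
\log(8k+4)+\psi(\eps/2)-\psi(k/2)+1-\log(\eps/2)\le2\log\underline\theta-2 .
\end{equation}
Put $\tau=n^{-4/\eps}$. For $\beta\in[1/n,k-\eps]$, let $\lambda_1,\dots,\lambda_n$ be independent of each other and of $G$, with common density
\[
B_\tau(\beta)^{-1}\,\lambda^{\beta/2-1}(1+\lambda)^{-k/2}e^{-\tau^2\lambda/2},\qquad\lambda>0,
\]
where $B_\tau(\beta)$ is the normalizing constant. We write $\Pro_\beta$ and $\E_\beta$ for the corresponding probability and expectation. The constant $B_0(\beta)$ is the beta function at $(\beta/2,(k-\beta)/2)$, so $c\le B_0(\beta)\le Cn$. From $1-e^{-x}\le x^{\eps/4}$ we get $0\le B_0(\beta)-B_\tau(\beta)\le C\tau^{\eps/2}=Cn^{-2}$. Consequently,
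\begin{equation}\label{eq:B}
B_\tau(\beta)^n\ge\tfrac12B_0(\beta)^n .
\end{equation}

With $\Lambda$ as in the proof of Lemma \ref{lem:dual}, define
\[
\Sigma:=(I+U^T\Lambda U)^{-1},\qquad V:=\Sigma^{1/2}G .
\]
The rows of $U$ have length at most $1$. Hadamard's inequality therefore gives
\[
\det\Sigma^{-1}=\det\big(I+\Lambda^{1/2}UU^T\Lambda^{1/2}\big)\le\prod_{j=1}^n(1+\lambda_j)^k .
\]
Hence the joint density of $(V,\lambda)$ is at most
\[
B_\tau(\beta)^{-n}\,\phi_N(v)\prod_{j=1}^n\lambda_j^{\beta/2-1}e^{-\lambda_j(|U_jv|^2+\tau^2)/2}.
\]
We integrate over $\lambda$ by means of \eqref{eq:gamma}, which also shows that $B_0(\beta)^n=(2^{\beta/2}\Gamma(\beta/2))^nA_I(-\beta)$. By \eqref{eq:B}, the density of $V$ is at most
\begin{equation}\label{eq:density}
\frac{2\,\phi_N(v)}{A_I(-\beta)}\prod_{j=1}^n\big(|U_jv|^2+\tau^2\big)^{-\beta/2}.
\end{equation}

Let $y=n\log\theta\le0$, and put
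\[
L(v):=\frac12\sum_{j=1}^n\log\big(|U_jv|^2+\tau^2\big)-n\log\frac{|v|}{\sqrt n},\qquad
T(v):=\min\{1,(y-L(v))_+\}.
\]
Since $L\ge n\log R_U$, the inequality $T(v)>0$ implies $R_U(v)\le\theta$. For $|v|\le\tau\sqrt n$ we have $L(v)\ge0$, so $T(v)=0$. For $|v|\ge\tau\sqrt n$ we have $|\nabla L(v)|\le2n/\tau$. Thus $T$ is $(2n/\tau)$-Lipschitz.

\smallskip\noindent\emph{Step 2: the endpoint $\beta=k-\eps$.}
We show that $\E_\beta T(V)\ge1/2$ for this value of $\beta$. As $\|U_j\|=1$,
\[
U_j\Sigma U_j^T\le U_j(I+\lambda_jU_j^TU_j)^{-1}U_j^T\le(1+\lambda_j)^{-1}I_k .
\]
This implies
\begin{equation}\label{eq:cond}
\E_\beta\big[|U_jV|^2\,\big|\,\lambda\big]\le\frac k{1+\lambda_j},\qquad
\tr\Sigma=N-\sum_{j=1}^n\lambda_j\tr(U_j\Sigma U_j^T)\ge\sum_{j=1}^n\frac k{1+\lambda_j}.
\end{equation}
For $\tau=0$, the variable $1/(1+\lambda_j)$ has the beta distribution with parameters $\eps/2$ and $\beta/2$. Its mean is $\eps/k$, and its logarithm has mean $\psi(\eps/2)-\psi(k/2)$. By \eqref{eq:B}, the actual joint density of the $\lambda_j$ is at most twice the one for $\tau=0$, so the weak law of large numbers carries over. Given $\lambda$, the variable $|V|^2$ has mean $\tr\Sigma$ and variance at most $2N$. Hence, with probability tending to $1$,
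\[
\frac1n\sum_{j=1}^n\log\frac1{1+\lambda_j}\le\psi(\eps/2)-\psi(k/2)+1
\qquad\text{and}\qquad\frac{|V|^2}n\ge\frac\eps2 .
\]

The law of $\lambda_j$ is a gamma law with mean $\beta/\tau^2$, reweighted by a decreasing function. So $\tau^2\E_\beta\lambda_j\le k$. By \eqref{eq:cond}, the variables $\chi_j=(1+\lambda_j)(|U_jV|^2+\tau^2)$ have mean at most $2k+1$. By Markov's inequality and concavity of the logarithm, $\frac1n\sum_j\log\chi_j\le\log(8k+4)$ with probability at least $3/4$.

When these three bounds hold, \eqref{eq:eps} gives $L(V)\le n\log\underline\theta-n\le y-1$, so that $T(V)=1$. This proves the assertion.

\smallskip\noindent\emph{Step 3: proof of \eqref{eq:key}.}
Suppose first that $\E_\beta T(V)\ge1/2$ also holds for $\beta=1/n$. By Jensen's inequality, $A_I(-1/n)$ is bounded below by a positive constant. For $\beta=1/n$ the bound \eqref{eq:density} is therefore at most $C\tau^{-1}\phi_N(v)$. It follows that $\Pro[\cR_U\le\theta]\ge c\tau$, which is \eqref{eq:key} with $\beta=0$.

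Otherwise, by continuity, there is $\beta\in[1/n,k-\eps]$ with $\E_\beta T(V)=1/2$. Let $W$ be the event that $0<T(V)<1$. Then
\begin{equation}\label{eq:varlow}
\Var T(V)=\tfrac14-\E_\beta\big[T(V)(1-T(V))\big]\ge\tfrac14\big(1-\Pro_\beta[W]\big).
\end{equation}
We regard $T(V)$ as a function of $G$ and of the variables $t_j=\log\lambda_j$. The density of $t_j$ is
\[
B_\tau(\beta)^{-1}\exp\big(\beta t/2-\tfrac k2\log(1+e^t)-\tau^2e^t/2\big).
\]
It is log-concave, and its value at $t=0$ is at least $c/n$.

The derivative of $\Sigma$ with respect to $t_j$ is $\Sigma'=-\lambda_j\Sigma U_j^TU_j\Sigma$, and $0\le-\Sigma'\le\Sigma$. Take an orthonormal eigenbasis of $\Sigma^{1/2}$, with eigenvalues $s_a\in(0,1]$. In this basis $|\Sigma'_{ab}|\le s_as_b$, and the derivative of $\Sigma^{1/2}$ has entries $\Sigma'_{ab}/(s_a+s_b)$. These have modulus at most $1$, so $|\partial V/\partial t_j|\le N|G|$. Also, $V$ is a $1$-Lipschitz function of $G$, and the gradient of $T(V)$ vanishes almost everywhere outside $W$. Proposition \ref{prop:poincare} and the Cauchy--Schwarz inequality now give
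\[
\Var T(V)\le Cn^2\Big(\frac{2n}\tau\Big)^2\,\E_\beta\big[(1+nN^2|G|^2)\mathbf 1_W\big]\le n^{C_2}\,\Pro_\beta[W]^{1/2}.
\]
Together with \eqref{eq:varlow}, this shows that $\Pro_\beta[W]\ge n^{-C_3}$.

On $W$ we have $R_U(V)\le\theta$ and $L(V)>y-1$. The product in \eqref{eq:density} equals $e^{-\beta L(v)}(|v|/\sqrt n)^{-\beta n}$. Using the independence of $|G|$ and $G/|G|$ and then \eqref{eq:polar}, we obtain
\[
n^{-C_3}\le\Pro_\beta[W]\le\frac{2e^k\theta^{-\beta n}}{A_I(-\beta)}\;\E\Big(\frac{|G|}{\sqrt n}\Big)^{-\beta n}\,\Pro[\cR_U\le\theta]
=\frac{2e^k\,\Pro[\cR_U\le\theta]}{\theta^{\beta n}F_I(-\beta)} .
\]
This proves \eqref{eq:key}.

\smallskip\noindent\emph{Step 4: conclusion.}
Markov's inequality gives $\theta^{\beta n}F_I(-\beta)\ge\Pro[\cR\le\theta]$ for every $\beta\in[0,k)$. Since $M(U)\ge1$, the first assertion of the theorem follows from \eqref{eq:key}.

For the second assertion, note that $\Pro[\cR\le\overline\theta]$ decays exponentially in $n$. This follows from Chernoff's bound for the empirical means of the logarithms and of the squares of the block norms of $G$, because $\overline\theta<e^\mu$. We can therefore fix $\beta_*>0$ such that $\underline\theta^{\,\beta_*n}\ge n^{C_1}\Pro[\cR\le\overline\theta]$ for large $n$.

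Assume that $M(U)^n\ge n^{C_1/\beta_*}$. For $\theta\in[\underline\theta,\overline\theta]$ put $\theta'=\theta\,n^{C_1/(\beta_*n)}$. Then $\theta'\le\theta M(U)$, and $\theta'\le1$ for large $n$. Applying \eqref{eq:key} at the level $\theta'$, we find $\beta\in[0,k)$ with
\[
\Pro\big[\cR_U\le\theta M(U)\big]\ge n^{-C_1+C_1\beta/\beta_*}\,\theta^{\beta n}F_I(-\beta).
\]
If $\beta\ge\beta_*$, the right-hand side is at least $\Pro[\cR\le\theta]$ by Markov's inequality. If $\beta<\beta_*$, we use $F_I(-\beta)\ge1$ to bound it below by $n^{-C_1}\underline\theta^{\,\beta_*n}\ge\Pro[\cR\le\overline\theta]\ge\Pro[\cR\le\theta]$. The theorem follows with $C=\max\{C_1,C_1/\beta_*\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldaz} J.M. Aldaz. Concentration of the ratio between the geometric and arithmetic means. {\em J. Theoret. Probab.}, 23:498--508, 2010.

\bibitem{Arias} J. Arias-de-Reyna. Gaussian variables, polynomials and permanents. {\em Linear Algebra Appl.}, 285:107--114, 1998.

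\bibitem{BST} C. Ben\'itez, Y. Sarantopoulos, and A. Tonge. Lower bounds for norms of products of polynomials. {\em Math. Proc. Cambridge Philos. Soc.}, 124:395--408, 1998.

\bibitem{Bobkov} S.G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. {\em Ann. Probab.}, 27:1903--1921, 1999.

\bibitem{FJP} L. Fr\"uhwirth, M. Juhos, and J. Prochno. The Maclaurin inequality through the probabilistic lens. arXiv:2312.12134, 2023.

\bibitem{FP} L. Fr\"uhwirth and J. Prochno. H\"older's inequality and its reverse -- a probabilistic point of view. arXiv:2209.13442, 2022.

\bibitem{Glaser} R.E. Glaser. The ratio of the geometric mean to the arithmetic mean for a random sample from a gamma distribution. {\em J. Amer. Statist. Assoc.}, 71:480--487, 1976.

\bibitem{GM} E. Gluskin and V.D. Milman. Note on the geometric-arithmetic mean inequality. In {\em Geometric Aspects of Functional Analysis}, volume 1807 of {\em Lecture Notes in Math.}, pages 130--135. Springer, 2003.

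\bibitem{JR} N.L. Johnson and C.A. Rogers. The moment problem for unimodal distributions. {\em Ann. Math. Statist.}, 22:433--439, 1951.

\bibitem{KPV} Z. Kabluchko, J. Prochno, and V. Vysotsky. Yet another note on the arithmetic-geometric mean inequality. arXiv:1810.06053, 2018.

\bibitem{KT} T. Kaufmann and C. Th\"ale. Sharpening the probabilistic arithmetic-geometric mean inequality. arXiv:2112.04340, 2021.

\bibitem{KM} H. K\"onig and J. Meixner. Lineare Systeme und lineare Transformationen. {\em Math. Nachr.}, 19:265--322, 1958.

\bibitem{MOM} \'A.D. Mart\'inez and O. Ortega-Moreno. Polarization problems and Coxeter systems. arXiv:2605.28744, 2026.

\bibitem{OG} F. Ouimet and D. Greaves. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234, 2026.

\bibitem{PM} N.S. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and L\'evy. {\em Ann. Statist.}, 44:2089--2097, 2016.

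\bibitem{SZ} G. Schechtman and J. Zinn. On the volume of the intersection of two $L_p^n$ balls. {\em Proc. Amer. Math. Soc.}, 110:217--224, 1990.

\bibitem{Wei} A. Wei. Representations of the absolute value function and applications in Gaussian estimates. {\em J. Theoret. Probab.}, 27:1059--1070, 2014.

\bibitem{Yamazato} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. {\em Ann. Probab.}, 6:523--531, 1978.

\end{thebibliography}

\end{document}
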